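# A Short Proof of α-Submodularity by Interpolating Marginal Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximately submodular functions allow the utility of an element to grow by a bounded factor as a set grows. De and Chakrabarti showed that such a function arises when a modular function is passed through an increasing map that obeys a second-order differential inequality. Their proof estimates the slopes of the map and then transfers the estimate to a ratio of marginal utilities using Cauchy's mean value theorem. In this work, we give a more direct proof. We join the two sides of the α-submodularity inequality by one explicit function and check that it is nonincreasing. The argument has two displayed lines and uses only the derivative test for monotonicity. It needs no slope estimate, ratio or integral, and it gives the full theorem with the same constant.

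## 1 Introduction

A nondecreasing concave function of a nonnegative modular function is monotone submodular. This fact underlies many trainable models of set functions, including deep submodular functions [1]. De and Chakrabarti [2, Theorem 1] extended it to α-submodular functions. For sets of size at most $k$ and element weights in $[0,1]$, they relaxed concavity of the outer map $\varphi$ to

$$
\varphi''(x)\le \frac1k\log\Big(\frac1\alpha\Big)\,\varphi'(x). \tag{1}
$$

This theorem is the basis of the α-submodular version of their FlexSubNet model. Our goal is to prove it as directly as possible.

### 1.1 Our contributions

We provide (i) a short, self-contained proof of the theorem; and (ii) an explanation of the theorem in terms of ordinary submodularity.

**Proof by interpolation.** The theorem compares a marginal utility at a set $S$ with $\alpha$ times a marginal utility at a larger set $T$. We move the total weight linearly from that of $S$ to that of $T$. At the same time, we move the multiplier geometrically from $1$ to $\alpha$. Condition (1) makes the resulting function nonincreasing, and comparing its endpoints is exactly the theorem. Zero weights and flat parts of $\varphi$ need no separate treatment.

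**Connection to ordinary submodularity.** The same calculation identifies the theorem with the usual submodular inequality for a function of two real variables, evaluated at the corners of a rectangle.

## 2 Related work

**The original proof.** The theorem and the closest earlier proof are due to De and Chakrabarti [2, Appendix B]. They apply an exponential integrating factor, the device behind Grönwall's inequality [4], to the slope $\varphi'$. Our multiplier $\alpha^t$ is borrowed from this idea. However, we apply it to the marginal utility itself and fit its rate to the pair $S,T$. Section 3.3 compares the two proofs.

**One-sided smoothness.** Ghadiri, Santiago and Shepherd [3] study functions whose second directional derivatives are bounded in terms of their first. Their Lemma 1 controls slopes by integrating a regularized logarithmic derivative and taking a limit. Pedramfar and Aggarwal [5] bound increments under the assumption that a normalized gradient is approximately nonincreasing. Both works pass through a comparison of slopes, which our proof does not need.

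**Comparative risk aversion.** When $\varphi'>0$, condition (1) is a lower bound on the Arrow–Pratt coefficient $-\varphi''/\varphi'$. Pratt [6, Theorem 1] relates comparisons of this coefficient to comparisons of ratios of increments over non-overlapping intervals. With an exponential as the comparison function, his result is a classical precursor of the analytic content of the theorem. We do not use it.

**Submodularity in continuous variables.** Topkis [8] describes the connection between nonpositive mixed partial derivatives and submodularity. Treating a difference over a rectangle one variable at a time is also a textbook technique [7, Theorem 9.40]. Our proof follows this pattern. Our contribution is the choice of function to which it is applied, which we have not seen used for this theorem.

## 3 Design of the proof

We first fix notation, then state the theorem and describe the interpolation. The complete proof is in Appendix B.

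### 3.1 Notation and preliminary results

Let $V$ be a finite ground set. Given weights $m:V\to[0,1]$, we write $m(S)=\sum_{s\in S}m(s)$. The marginal utility of $s\notin S$ under a set function $F$ is $F(s\mid S)=F(S\cup\{s\})-F(S)$. We call $F$ *monotone* if all marginal utilities are nonnegative, and *α-submodular* if

$$
F(s\mid S)\ge\alpha\,F(s\mid T) \tag{2}
$$

for all $S\subseteq T\subseteq V$ and $s\in V\setminus T$. As in the proof in [2], α-submodularity for sets of size at most $k$ means that (2) holds whenever $|S|,|T|\le k$.

Besides the rules of differentiation, we use one consequence of the mean value theorem [7, Theorems 5.10 and 5.11].

**Derivative test.** *A differentiable function on an interval whose derivative is everywhere nonpositive is nonincreasing.*

The derivative need not be continuous. At an endpoint of an interval, derivatives are one-sided.

### 3.2 Monotone α-submodular functions

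The following is the theorem of De and Chakrabarti (proven in Appendix B.1).

**Theorem 1.** *Let $0<\alpha\le1$, $k>0$ and $m:V\to[0,1]$. Let $\varphi:[0,\infty)\to\mathbb R$ be nondecreasing and twice differentiable, and suppose that it satisfies (1). Then $F(S)=\varphi(m(S))$ is monotone, and (2) holds whenever $|T\setminus S|\le k$. In particular, $F$ is monotone α-submodular for sets of size at most $k$.*

The statement in [2] takes $\varphi:\mathbb R\to\mathbb R^+$, and Theorem 1 applies to its restriction to $[0,\infty)$. The condition $\alpha\le1$ is implicit in the proof given there. For $\alpha>1$, the hypotheses of [2] allow only constant functions, so nothing is lost (Appendix B.2).

**Interpolating function.** Fix $S\subseteq T$ and $s\notin T$. Put $h=m(s)$, $\delta=m(T\setminus S)$ and $x_t=m(S)+t\delta$. We consider

$$
G(t)=\alpha^t\big[\varphi(x_t+h)-\varphi(x_t)\big],\qquad 0\le t\le1.
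$$

Since $G(0)=F(s\mid S)$ and $G(1)=\alpha F(s\mid T)$, it suffices to check that $G'\le0$.

**Interpretation.** Let $H(t,y)=\alpha^t\varphi(x_t+y)$. Then (2) reads

$$
H(0,h)+H(1,0)\ge H(0,0)+H(1,h).
$$

This is the ordinary submodular inequality at the corners of $[0,1]\times[0,h]$. The mixed partial derivative of $H$ is $\alpha^t[\delta\varphi''+(\log\alpha)\varphi']$, with the derivatives evaluated at $x_t+y$. Condition (1) says precisely that this is nonpositive at the largest allowed step, $\delta=k$. This explains the coefficient in (1).

**Tightness.** Take $\alpha<1$, an integer $k$, unit weights and $\varphi(x)=\alpha^{-x/k}$. Then (1) holds with equality, and $F(s\mid S)=\alpha^{|T\setminus S|/k}F(s\mid T)$. Thus (2) is an equality when $|T\setminus S|=k$ and fails when $|T\setminus S|>k$.

### 3.3 Comparison with the original proof

The proof in [2] has four stages:

1. It derives the slope estimate $\varphi'(x+y)\le\alpha^{-y/k}\varphi'(x)$ from the derivative test.
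2. It writes $F(s\mid S)/F(s\mid T)$ as a ratio of increments of two translates of $\varphi$.
3. It converts this to a ratio of slopes at an intermediate point, using Cauchy's mean value theorem.
4. It inserts the slope estimate and bounds the resulting exponential.

Stages 2 and 3 also need nonzero denominators. Cases such as $m(s)=0$ therefore require an additional, though easy, argument.

Our proof applies the derivative test twice, and the second application yields (2) itself. It has no intermediate estimate to transfer, no intermediate point to choose and no denominator that can vanish.

## 4 Conclusion

We proved the theorem of De and Chakrabarti by interpolating between the two sides of the α-submodularity inequality. Once the multiplier $\alpha$ is absorbed into the interpolation, the argument is the familiar one for concave functions of modular functions, to which it reduces when $\alpha=1$.

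## References

[1] J. Bilmes and W. Bai. Deep submodular functions. arXiv:1701.08939, 2017.

[2] A. De and S. Chakrabarti. Neural estimation of submodular functions with applications to differentiable subset selection. *Advances in Neural Information Processing Systems* 35, 2022. arXiv:2210.11033.

[3] M. Ghadiri, R. Santiago and B. Shepherd. Beyond submodular maximization via one-sided smoothness. arXiv:1904.09216, 2019.

[4] T. H. Grönwall. Note on the derivatives with respect to a parameter of the solutions of a system of differential equations. *Annals of Mathematics* 20(4):292–296, 1919.

[5] M. Pedramfar and V. Aggarwal. γ-weakly θ-up-concavity: A unified framework for non-convex optimization beyond DR-submodular and OSS functions. arXiv:2602.13506, 2026.

[6] J. W. Pratt. Risk aversion in the small and in the large. *Econometrica* 32(1/2):122–136, 1964.

[7] W. Rudin. *Principles of Mathematical Analysis*, third edition. McGraw-Hill, 1976.

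[8] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26(2):305–321, 1978.

# Appendix

## A Limitations

The original proof is already elementary, so the simplification consists of removing steps and special cases from a short argument. The slightly wider formulation of Theorem 1, with $|T\setminus S|\le k$, can also be extracted from that proof, and we do not claim it as a new result. As in [2], condition (1) is only shown to be sufficient for α-submodularity.

## B Proofs for Section 3

### B.1 Proof of Theorem 1

**Theorem 1.** *Let $0<\alpha\le1$, $k>0$ and $m:V\to[0,1]$. Let $\varphi:[0,\infty)\to\mathbb R$ be nondecreasing and twice differentiable, with $\varphi''\le\frac1k\log(\frac1\alpha)\varphi'$. Then $F(S)=\varphi(m(S))$ is monotone, and $F(s\mid S)\ge\alpha F(s\mid T)$ for all $S\subseteq T\subseteq V$ with $|T\setminus S|\le k$ and all $s\in V\setminus T$.*

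*Proof.* $F$ is monotone because $m\ge0$ and $\varphi$ is nondecreasing. Put $h=m(s)\ge0$, $\delta=m(T\setminus S)\in[0,k]$ and $x_t=m(S)+t\delta$.

The function $u=\delta\varphi'+(\log\alpha)\varphi$ is nonincreasing, because (1), $\log\alpha\le0$ and $\varphi'\ge0$ give

$$
u'=\delta\varphi''+(\log\alpha)\varphi'\le\Big(1-\frac\delta k\Big)(\log\alpha)\,\varphi'\le0 .
$$

Hence $G(t)=\alpha^t[\varphi(x_t+h)-\varphi(x_t)]$ is nonincreasing on $[0,1]$, because

$$
G'(t)=\alpha^t\big[u(x_t+h)-u(x_t)\big]\le0 .
$$

Therefore $F(s\mid S)=G(0)\ge G(1)=\alpha F(s\mid T)$. ∎

### B.2 The degenerate range α > 1

The definition in [2] formally allows every $\alpha>0$. Suppose that $\alpha>1$ and that $\varphi:\mathbb R\to\mathbb R^+$ is nondecreasing and satisfies (1) on $\mathbb R$. Then $\varphi''\le0$, so $\varphi$ lies below each of its tangents:

$$
0\le\varphi(x)\le\varphi(c)+\varphi'(c)(x-c)\qquad\text{for all }x,c\in\mathbb R .
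$$

Letting $x\to-\infty$ rules out $\varphi'(c)>0$. Hence $\varphi$ is constant, every marginal utility is zero, and the statement of [2] holds in this range as well. ∎
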